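\documentclass[openany]{amsbook}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,parskip}

\numberwithin{section}{chapter}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{On the Size of the Grids Needed for \\ Sharpest Tail Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take $n$ independent real random variables subject to absolute or $2$ tail
bounds. Harrison proved that the largest probability they can give to a closed
set is attained by a shift operator on some product set, which may be
uncountable. We determine how much is lost when only $m$ non-zero points per
coordinate are allowed ($m$ on each side of $0$ for $2$ tail bounds). For all
Borel sets and all tails the loss is less than $2\sqrt n/m$. For continuous
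tails we find the exact worst case as $n\to\infty$ with
$\sqrt n/m\to\gamma\in(0,\infty)$: a probability $p$ drops to
$\Phi(\Phi^{-1}(p)-\pi\gamma)$. We also treat relative error. For $n\ge2$ and
$p\le1/2$, every sharpest bound of value at least $p$ is recovered up to a factor
$1-\epsilon$ with
$m=O\big((\sqrt{n\log(1/p)}+\log(1/p)\log n)/\epsilon\big)$. For continuous tails
and $\epsilon\le1/50$ this is optimal up to an absolute constant, simultaneously
in $n$, $p$ and $\epsilon$.
\end{abstract}

\maketitle
\tableofcontents

\chapter{Introduction}

\section{Preliminaries}\label{prelim}

Throughout, $\Phi$ is the standard normal CDF, $x^+=\max\{x,0\}$, and
$U=(U_1,\dots,U_n)$ is uniform on $(0,1)^n$. The letter $C$ denotes a positive
absolute constant, which may change from line to line.

For probability densities $v,w$ on $\R$ put
$d_H^2(v,w)=\int(\sqrt v-\sqrt w)^2=2-2a$, where $a=\int\sqrt{vw}$. The standard
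comparison of total variation and Hellinger distance gives, for Borel
$F:\R^n\to[0,1]$,
\begin{equation}\label{TV}
\Big|\int Fv^{\otimes n}-\int Fw^{\otimes n}\Big|\le\sqrt{1-a^{2n}}
\le\sqrt n\,d_H(v,w).
\end{equation}
We will also use Le Cam's theorem on local asymptotic normality, in the
following form \cite[Theorem 7.2]{vdV}.

\begin{theorem}\label{LAN}
Let $(v_\delta)_{\delta\in\R}$ be probability densities on $\R$ such that
$(\sqrt{v_\delta}-\sqrt{v_0})/\delta\to\frac12\zeta\sqrt{v_0}$ in $L^2(\R)$ as
$\delta\to0$, and let $I=\int\zeta^2v_0$. If $\xi_1,\xi_2,\dots$ are independent
with density $v_0$ and $\sqrt n\,\delta_n\to\mu$, then
$\sum_{k\le n}\log(v_{\delta_n}/v_0)(\xi_k)$ converges in distribution to a normal
law with mean $-\mu^2I/2$ and variance $\mu^2I$.
\end{theorem}

\section{Introduction to sharpest tail bounds}

Suppose all that is known about real r.v.'s $X_1,\dots,X_n$ is that they are
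independent and that each obeys a given tail bound. Call such an
$X=(X_1,\dots,X_n)$ \emph{admissible}, and for Borel $V\subset\R^n$ put
\[
B(V)=\sup_{X\text{ admissible}}P(X\in V).
\]
The sharpest tail bound for $g(X)$ is then $t\mapsto B(g^{-1}[t,\infty))$.

The main result of Harrison \cite[sections 4.5 and 4.6]{H} says that for closed $V$
the supremum is attained by a \emph{shift operator}. This is a r.v.\ whose mass
sits on a product set $G=G^1\times\cdots\times G^n$, as far from $0$ as the tails
permit. For finite $V$ it makes $B(V)$ a finite computation. For a general closed
$V$ it gives no bound on the size of $G$, and the search remains infinite
dimensional. We show that finite sets $G$ suffice up to a prescribed error, for
every Borel $V$, and we find how large they have to be.

Several earlier results are related. Descriptions of the extreme points of a band
of distribution functions \cite{Sk,YZ} explain the shape of shift operators. Under
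finitely many moment constraints, optimal bounds for independent r.v.'s reduce
exactly to finitely supported marginals \cite{OSSMO}, but a tail bound is a
continuum of constraints. Since \cite{H}, tail bounded r.v.'s have been studied
without independence in \cite{H2}, and for convex functions of centered r.v.'s in
\cite{KC}.

The usual way to discretize is to cut each coordinate into cells of equal
probability \cite{WD}. Adding up the errors of the coordinates leads to order
$n/\epsilon$ cells per coordinate for additive error $\epsilon$, as in the
approximation of monotone or convex sets in \cite{HY}. The closest antecedent of
our method is the work of Guo, Huang, Tang and Zhang on sample complexity
\cite{GHTZ}. They replace a product distribution by a stochastically dominated one
that is close in Hellinger distance. We combine that idea with a randomly
translated lattice, the device known in quantization as dithering \cite{Sch}. We
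know of no earlier source for the sharp grid sizes given below.

\section{Types of tail bounds and their shift operators}

As in \cite{H}, $\mathcal B$ is the set of non-increasing, left continuous
$f:[0,\infty)\to[0,1]$ with $f(0)=1$ and limit $0$ at infinity. We treat both
types of tail bound covered by Harrison's main result:
\begin{enumerate}[label=(\roman*)]
\item \emph{absolute}: $P(|X_k|\ge t)\le f_k(t)$ for all $t\ge0$;
\item \emph{$2$ tail}: $P(X_k\ge t)\le f_k^+(t)$ and $P(X_k\le-t)\le f_k^-(t)$ for
all $t\ge0$.
\end{enumerate}
Here $f_k,f_k^\pm\in\mathcal B$. (Our $f_k^-$ is the reflection of the one in
\cite{H}.) We say \emph{the tails are continuous} if all these functions are.

For $f\in\mathcal B$ and $s\in(0,1)$ let $Q_f(s)=\sup\{t\ge0: f(t)\ge1-s\}$. For
$t\ge0$ we have $Q_f(s)\ge t$ iff $f(t)\ge1-s$. Hence $P(Q_f(U_1)\ge t)=f(t)$.

\begin{definition}[Grids]
A grid is a finite set $G=G^1\times\cdots\times G^n\subset\R^n$ containing $0$.
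In case (i), $G$ has size at most $m$ if each $G^k$ has at most $m$ non-zero
points. In case (ii), $G$ has size at most $m$ if each $G^k$ has at most $m$
positive points and at most $m$ negative points.
\end{definition}

On a grid, the shift operators of \cite{H} take the following form. In case (i),
the $k$th component of $\mathscr S(f,G)$ is the point of largest modulus in
$G^k\cap[-Q_{f_k}(U_k),Q_{f_k}(U_k)]$, the positive one if there are two. In case
(ii), for $c\in[0,1]^n$, the $k$th component of $\mathscr S_2(f,G,c)$ is
\[
\begin{cases}
\min\big(G^k\cap[-Q_{f_k^-}(1-U_k),0]\big)&\text{if }U_k<c_k,\\[2pt]
\max\big(G^k\cap[0,Q_{f_k^+}(U_k)]\big)&\text{if }U_k\ge c_k.
\end{cases}
\]
Both r.v.'s are admissible. For an integer $m\ge1$ define, according to the case,
\[
B_m(V)=\sup_GP(\mathscr S(f,G)\in V)\quad\text{or}\quad
B_m(V)=\sup_{G,c}P(\mathscr S_2(f,G,c)\in V),
\]
where $G$ runs over the grids of size at most $m$. This is a supremum over at most
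$nm$ real parameters in case (i), and $2nm+n$ in case (ii). Clearly
$B_m(V)\le B_{m+1}(V)\le B(V)$.

\section{A simple case and the main results}\label{results}

\textbf{Example}: Let $n=2$, with absolute tails $f_1(t)=f_2(t)=(1-t)^+$, and let
$V=\{x: x_1^++x_2^+\ge1\}$. We will see in section~\ref{solving} that
$B(V)=\frac12$ and $B_m(V)=\frac12-\frac1{2(m+1)}$. So no grid is exact, and the
error cannot decay faster than $1/m$. What remains to be found is its dependence
on $n$ and on the rarity of $V$.

All the results below hold for both types of tail bound.

\begin{theorem}[Additive error]\label{thmA}
For all $n,m\ge1$, all tails and all Borel $V\subset\R^n$,
\[
B_m(V)\le B(V)\le B_m(V)+\frac\pi{\sqrt3}\,\frac{\sqrt n}m .
\]
\end{theorem}

The scale $\sqrt n$ is the right one, and on this scale the worst case has an
exact limit. For given tails and $p\in[0,1]$ write
\[
\Gamma_{n,m}(p)=\inf\{B_m(V): V\subset\R^n\text{ Borel},\ B(V)\ge p\}.
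\]

\begin{theorem}[Exact loss in high dimension]\label{thmB}
Let $0<p<1$, and let $n,m\to\infty$ with $\sqrt n/m\to\gamma\in(0,\infty)$. The
tails may depend on $n$. Then
\[
\liminf\Gamma_{n,m}(p)\ge\Phi\big(\Phi^{-1}(p)-\pi\gamma\big).
\]
If the tails are continuous, then $\Gamma_{n,m}(p)$ converges to the right side.
\end{theorem}

\begin{corollary}\label{cor}
Let the tails be continuous and fix $0<\epsilon<1$. As $n\to\infty$, the least $m$
such that $B(V)-B_m(V)\le\epsilon$ for all Borel $V\subset\R^n$ is
\[
(1+o(1))\,\frac{\pi\sqrt n}{2\,\Phi^{-1}\big(\frac{1+\epsilon}2\big)} .
\]
\end{corollary}

A tail bound is usually wanted where it is small, and there an additive error says
little. Let $M(n,p,\epsilon)$ be the least $m\ge1$ such that
\[
B_m(V)\ge(1-\epsilon)B(V)\quad\text{for all Borel }V\subset\R^n
\text{ with }B(V)\ge p.
\]
Theorem~\ref{thmA} bounds $M$ by a multiple of $\sqrt n/(p\epsilon)$. The true
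dependence on $1/p$ is logarithmic.

\begin{theorem}[Relative error]\label{thmC}
Let $n\ge2$, $0<p\le1/2$ and $L=\log(1/p)$. For all tails and $0<\epsilon<1$,
\[
M(n,p,\epsilon)\le C\,\frac{\sqrt{nL}+L\log n}\epsilon .
\]
If the tails are continuous and $0<\epsilon\le1/50$, then also
\[
M(n,p,\epsilon)\ge\frac1C\,\frac{\sqrt{nL}+L\log n}\epsilon .
\]
\end{theorem}

The sets which prove sharpness in theorems~\ref{thmB} and \ref{thmC} are closed.
So neither theorem improves if one keeps to the closed sets of \cite{H}. The good
grids depend on $V$, and we make no claim about the time needed to find them.

Chapter 2 develops the two reductions used throughout and proves
theorem~\ref{thmA}. Chapter 3 proves theorem~\ref{thmB} and its corollary.
Chapter 4 proves theorem~\ref{thmC}.

\chapter{Sliding grids}

This chapter removes the tails from the problem. Lower bounds on $B_m$ are reduced
to comparing a density with its moving average. Upper bounds on $B_m$ are reduced
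to rounding uniform r.v.'s down.

\section{R.v.'s with finitely many values}

The first lemma is the finite case of the slicing argument of
\cite[chapter 4]{H}. In this case $V$ need not be closed.

\begin{lemma}[Passing to a shift operator]\label{shift}
Let $V$ be Borel. If $X$ is admissible and takes its values in a grid $G_0$ of
size at most $m$, then $P(X\in V)\le B_m(V)$.
\end{lemma}

\begin{proof}
Put $h(t)=P((t,X_2,\dots,X_n)\in V)$, so that $P(X\in V)=\E h(X_1)$. We find a
one-dimensional shift operator $Y$ on a set $G^1$ with $0\in G^1\subset G_0^1$
and $\E h(Y)\ge\E h(X_1)$. Replacing the coordinates one at a time then proves the
lemma.

Case (i): Let $G^1$ consist of the $t\in G_0^1$ such that $h(t)\ge h(t')$ for all
$t'\in G_0^1$ with $|t'|\le|t|$. Let $h^*(r)$ be the maximum of $h$ on
$G_0^1\cap[-r,r]$. A point attaining this maximum lies in $G^1$. Therefore every
point of largest modulus in $G^1\cap[-r,r]$ attains it too. The function $h^*$ is
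non-decreasing, and $Q_{f_1}(U_1)$ stochastically dominates $|X_1|$. So
$Y=\mathscr S(f_1,G^1)$ satisfies
\[
\E h(Y)=\E h^*(Q_{f_1}(U_1))\ge\E h^*(|X_1|)\ge\E h(X_1).
\]

Case (ii): Let $G^1$ consist of the $t\in G_0^1$ such that $h(t)\ge h(t')$ for all
$t'\in G^1_0$ in the closed interval between $0$ and $t$. Let $c_1=P(X_1<0)$ and
$Y=\mathscr S_2(f_1,G^1,c_1)$. Realize $X_1$ as a non-decreasing function of
$s=U_1$. If $s>c_1$, then $X_1(s)\ge0$ and
$f_1^+(X_1(s))\ge P(X_1\ge X_1(s))\ge1-s$. Thus
$X_1(s)\in G_0^1\cap[0,Q_{f_1^+}(s)]$. As in case (i), $Y(s)$ maximizes $h$ on
this set. The range $s<c_1$ is symmetric, so $h(Y)\ge h(X_1)$ almost surely.
\end{proof}

\section{Sliding a grid}

For a probability density $w$ on $\R$, define the probability density
\[
\overline w(\theta)=\int_0^1w(\theta+t)\,dt.
\]

\begin{lemma}[Sliding lemma]\label{slide}
Let $w$ be a probability density which is positive on $(0,\ell)$ and zero
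elsewhere, where $\ell\le m$. For every admissible $X$ and Borel $V$ there is a
Borel $F:\R^n\to[0,1]$ with
\[
P(X\in V)=\int Fw^{\otimes n},\qquad B_m(V)\ge\int F\,\overline w^{\otimes n}.
\]
\end{lemma}

\begin{proof}
Let $\Theta_1,\dots,\Theta_n$ be independent with density $w$. We first represent
the law of $X_k$ as that of $\varphi_k(Z_k,\Theta_k)$, where the $Z_k$ are
independent of each other and of the $\Theta_k$. We always set
$\varphi_k(z,\theta)=0$ for $\theta\notin(0,\ell)$.

In case (i), choose a non-decreasing $R_k\ge0$ on $(0,\ell)$ such that
$R_k(\Theta_k)$ has the law of $|X_k|$. Let $\pi_k(r)$ be a Borel version of
$P(X_k\ge0\mid|X_k|=r)$, and let $Z_k$ be uniform on $(0,1)$. Put
$\varphi_k(z,\theta)=R_k(\theta)$ if $z\le\pi_k(R_k(\theta))$, and
$\varphi_k(z,\theta)=-R_k(\theta)$ otherwise.

In case (ii), let $Z_k=-1$ with probability $P(X_k<0)$, and $Z_k=1$ otherwise.
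Choose non-decreasing $R_k^+,R_k^-\ge0$ on $(0,\ell)$ such that $R_k^+(\Theta_k)$
and $R_k^-(\Theta_k)$ have the laws of $|X_k|$ given $X_k\ge0$ and given $X_k<0$
respectively. (Take the zero function if the conditioning event is null.) Put
$\varphi_k(\pm1,\theta)=\pm R_k^\pm(\theta)$.

In both cases $F(\theta)=P\big((\varphi_k(Z_k,\theta_k))_k\in V\big)$ satisfies
the first identity.

For $\tau\in[0,1)^n$, let $\Theta_k^\tau$ be the largest point of
$\tau_k+\mathbb Z$ not exceeding $\Theta_k$, and let
$Y_k=\varphi_k(Z_k,\Theta_k^\tau)$. The set $\tau_k+\mathbb Z$ has at most $m$
points in $(0,\ell)$. In case (i), condition on $Z$. Then $Y_k$ has at most $m$
non-zero values, and $|Y_k|\le R_k(\Theta_k)$. In case (ii), leave $Z$ random. Then
$Y_k$ has at most $m$ values of each sign, and lies between $0$ and
$\varphi_k(Z_k,\Theta_k)$. Either way $Y$ is admissible and takes its values in a
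grid of size at most $m$. By lemma~\ref{shift}, followed in case (i) by averaging
over $Z$,
\[
\E F(\Theta^\tau)\le B_m(V)\quad\text{for every }\tau.
\]
Now let $\tau$ be uniform on $[0,1)^n$ and independent of $\Theta$. Given $\Theta$,
the vector $\Theta-\Theta^\tau$ is uniform on $[0,1)^n$. Hence $\Theta^\tau$ has
density $\overline w^{\otimes n}$, and averaging over $\tau$ finishes the proof.
\end{proof}

\begin{lemma}[Distance to the moving average]\label{hell}
If $\sqrt w$ is absolutely continuous on $\R$ and $J(w)=\int((\sqrt w)')^2$, then
$d_H^2(w,\overline w)\le J(w)/3$.
\end{lemma}

\begin{proof}
The triangle inequality in $L^2(0,1)$ gives
\begin{equation}\label{pointwise}
\Big(\sqrt{\overline w(\theta)}-\sqrt{w(\theta)}\Big)^2
\le\int_0^1\Big(\sqrt{w(\theta+t)}-\sqrt{w(\theta)}\Big)^2dt.
\end{equation}
Integrate over $\theta$ and use $\|\sqrt{w(\cdot+t)}-\sqrt w\|_2^2\le t^2J(w)$.
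\end{proof}

\section{Main result for additive error}

The quantity $4J(w)$ is the Fisher information of $w$. On an interval it is
classically minimized by a squared sine (see \cite{Bi}), so we take
\begin{equation}\label{sine}
w(\theta)=\frac2m\sin^2\frac{\pi\theta}m,\qquad0<\theta<m.
\end{equation}

\begin{proof}[Proof of theorem~\ref{thmA}]
The density \eqref{sine} has $J(w)=\pi^2/m^2$. By lemma~\ref{slide}, \eqref{TV}
and lemma~\ref{hell}, every admissible $X$ satisfies
\[
P(X\in V)-B_m(V)\le\sqrt n\,d_H(w,\overline w)\le\frac{\pi\sqrt n}{\sqrt3\,m}.
\]
Take the supremum over $X$.
\end{proof}

\section{Increasing sets}

A set $A\subset[0,1]^n$ is \emph{increasing} if $u\in A$ and $u\le u'$ in every
coordinate imply $u'\in A$. An \emph{$m$-rounding} is a choice of sets
$S^k\subset[0,1]$ with $0\in S^k$ and $|S^k|\le m+1$. Given one, $\fl{u_k}$ is the
largest point of $S^k$ not exceeding $u_k$, and $\fl u=(\fl{u_k})_k$.

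\begin{lemma}[Without loss of generality the r.v.'s are uniform]\label{transfer}
Let the tails be continuous. The suprema below are over all $m$-roundings.
\begin{enumerate}[label=(\alph*)]
\item If $A\subset[0,1]^n$ is closed and increasing, there is a closed
$V\subset\R^n$ with $B(V)=P(U\in A)$ and $B_m(V)\le\sup P(\fl U\in A)$ for all
$m$.
\item Let $H:[0,1]^n\to[0,1]$ be continuous, non-decreasing in each coordinate,
and independent of the last coordinate. There is a closed $V\subset\R^n$ with
$B(V)=\E H(U)$ and $B_m(V)\le\sup\E H(\fl U)$ for all $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a): For $2$ tail bounds write $f_k=f_k^+$. Let $T_k(x)=1-f_k(x^+)$ and
\[
V=\{x\in\R^n:(T_k(x_k))_k\in A\},
\]
which is closed. The r.v.\ $(Q_{f_k}(U_k))_k$ is admissible, and
$T_k(Q_{f_k}(U_k))=U_k$ by continuity. So $B(V)\ge P(U\in A)$.

Let $X$ be admissible and $0<s\le1$. The set $\{T_k\ge s\}$ is either empty or of
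the form $[t,\infty)$ with $t>0$ and $f_k(t)\le1-s$. Therefore
\begin{equation}\label{dom}
P(T_k(X_k)\ge s)\le1-s.
\end{equation}
Thus $U_k$ stochastically dominates $T_k(X_k)$. By independence, and since $A$ is
increasing, $P(X\in V)\le P(U\in A)$.

Suppose in addition that $X$ takes its values in a grid $G$ of size at most $m$.
Then $S^k=T_k(G^k)$ defines an $m$-rounding, and $P(\fl{U_k}\ge s)=1-s$ for
$s\in S^k$. By \eqref{dom}, $\fl{U_k}$ stochastically dominates $T_k(X_k)$. So
$P(X\in V)\le P(\fl U\in A)$.

(b): Apply (a) to $A=\{u:1-u_n\le H(u)\}$. Use $\fl{U_n}\le U_n$ and integrate
over $U_n$.
\end{proof}

\section{Solving the example}\label{solving}

The set $V$ of section~\ref{results} is the one that lemma~\ref{transfer} (b)
constructs from $H(u)=u_1$. So $B(V)=\frac12$. An $m$-rounding cuts $[0,1]$ into at
most $m+1$ intervals, of lengths $t_j$ say, and
$\E(U_1-\fl{U_1})=\frac12\sum t_j^2\ge\frac1{2(m+1)}$. Hence
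$B_m(V)\le\frac12-\frac1{2(m+1)}$. The grid with
$G^1=G^2=\{j/(m+1):0\le j\le m\}$ attains this value.

\chapter{The exact loss in high dimension}

We prove theorem~\ref{thmB} in two steps. Step 1 shows that the density
\eqref{sine} never costs more than $\pi\gamma$ on the normal scale. Step 2 finds
closed sets on which every grid costs almost that much. Write $z=\Phi^{-1}(p)$ and
$\mu=\pi\gamma$.

\section{Step 1: a bound for every set}

Use lemma~\ref{slide} with the density \eqref{sine}, in the variable
$x=\pi\theta/m$. Then $w$ and $\overline w$ become $v_0$ and $v_{\pi/m}$, where
\[
v_0(x)=\frac2\pi\sin^2x\;\mathbf 1_{(0,\pi)}(x),\qquad
v_\delta(x)=\int_0^1v_0(x+t\delta)\,dt .
\]
As $\delta\to0$, the quotient $(\sqrt{v_\delta}-\sqrt{v_0})/\delta$ tends to
$\frac12\cot x\sqrt{v_0(x)}$ on $(0,\pi)$, and to $0$ outside $[0,\pi]$. Since
$\sqrt{v_0}$ is $1$-Lipschitz, the argument for \eqref{pointwise} bounds the
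quotient by $1$ in modulus. For $|\delta|\le1$ it vanishes outside $[-1,\pi+1]$.
So the convergence holds in $L^2$, and theorem~\ref{LAN} applies with
\[
I=\frac2\pi\int_0^\pi\cos^2x\,dx=1,\qquad\sqrt n\,\frac\pi m\to\mu.
\]
Consequently $\Lambda_n=\prod_{k\le n}(v_{\pi/m}/v_0)(\xi_k)$ converges in
distribution to $e^{\mu Z-\mu^2/2}$, where $Z$ is standard normal.

Let $K=e^{\mu z-\mu^2/2}$. For admissible $X$ and the corresponding $F$, written
in the new variables,
\begin{align*}
B_m(V)\ge\E[F(\xi)\Lambda_n]&\ge\E[F(\xi)\min\{\Lambda_n,K\}]\\
&\ge\E\min\{\Lambda_n,K\}-K\big(1-P(X\in V)\big).
\end{align*}
Taking the supremum over $X$ gives
$\Gamma_{n,m}(p)\ge\E\min\{\Lambda_n,K\}-K(1-p)$. The right side converges to
\[
\E\big[e^{\mu Z-\mu^2/2}\mathbf 1_{Z\le z}\big]+KP(Z>z)-K(1-p)=\Phi(z-\mu).
\]
This is the first assertion of theorem~\ref{thmB}.

\section{Step 2: the worst sets}

Let the tails be continuous. The r.v.\ $\cot\xi_1$ of step 1 has the Student
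density
\[
q(y)=\frac2{\pi(1+y^2)^2},\qquad\text{with}\quad\int y^2q=1,\quad
\frac12\Big(\int\sqrt q\Big)^2=\pi .
\]
This suggests looking at sums of such r.v.'s. (Student densities are known to
maximize R\'enyi entropy for a given variance \cite{LYZ}, though we do not use
this.) Let $q_R$ be $q$ conditioned on $[-R,R]$. Its mean is $0$, and as
$R\to\infty$,
\[
\sigma_R^2:=\int y^2q_R\to1,\qquad
\kappa_R:=\frac12\Big(\int\sqrt{q_R}\Big)^2\to\pi.
\]
Fix $R$. Let $\psi:[0,1]\to[-R,R]$ be the quantile function of $q_R$, which is
continuous and strictly increasing. The next lemma is a one-sided form of a
standard estimate in quantization theory \cite{GL}.

\begin{lemma}[Cost of rounding one coordinate]\label{quant}
Let $D_k=\psi(U_k)-\psi(\fl{U_k})$. Then $\E D_k\ge(\kappa_R-o(1))/m$ as
$m\to\infty$, uniformly over $m$-roundings.
\end{lemma}

\begin{proof}
Cut $[-R,R]$ into $r$ intervals of length $t=2R/r$. Let $a_j$ be the infimum of
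$q_R$ on the $j$th interval, and $m_j$ the number of points of $\psi(S^k)$ in its
interior. Then $\sum m_j\le m$. These points cut the $j$th interval into $m_j+1$
pieces, and a piece of length $s$ contributes at least $a_js^2/2$ to $\E D_k$. By
the Cauchy--Schwarz inequality, applied twice,
\[
\E D_k\ge\sum_{j=1}^r\frac{a_jt^2}{2(m_j+1)}
\ge\frac{\big(\sum_jt\sqrt{a_j}\big)^2}{2(m+r)} .
\]
Let $m\to\infty$ and then $r\to\infty$.
\end{proof}

Let $A=\{u:\sum_k\psi(u_k)\ge t_n\}$, with $t_n$ chosen so that $P(U\in A)=p$. This
set is closed and increasing. By the central limit theorem,
$t_n/(\sigma_R\sqrt n)\to-z$.

Put $D=\sum_kD_k$. By lemma~\ref{quant}, $\E D\ge(\kappa_R\gamma-o(1))\sqrt n$. The
$D_k$ are independent and lie in $[0,2R]$, so $\operatorname{Var}D\le2R\,\E D$.
By Chebyshev's inequality $D/\E D\to1$ in probability, uniformly over
$m$-roundings. Hence for each $0<\kappa<\kappa_R$, again uniformly,
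\begin{align*}
P(\fl U\in A)&\le P\Big(\sum_k\psi(U_k)\ge t_n+\kappa\gamma\sqrt n\Big)
+P(D<\kappa\gamma\sqrt n)\\
&=\Phi(z-\kappa\gamma/\sigma_R)+o(1).
\end{align*}
Lemma~\ref{transfer} (a) now gives
$\limsup\Gamma_{n,m}(p)\le\Phi(z-\kappa\gamma/\sigma_R)$. Letting
$\kappa\to\kappa_R$ and then $R\to\infty$ completes the proof of
theorem~\ref{thmB}. \qed

\begin{proof}[Proof of corollary~\ref{cor}]
By the definition of $\Gamma_{n,m}$,
\[
\sup_V\big(B(V)-B_m(V)\big)=\sup_{0\le p\le1}\big(p-\Gamma_{n,m}(p)\big).
\]
Let $\sqrt n/m\to\gamma\in(0,\infty)$. The functions $\Gamma_{n,m}:[0,1]\to[0,1]$
are non-decreasing, and their limit increases continuously from $0$ to $1$. So the
convergence is uniform, and the supremum tends to
\[
\max_{z\in\R}\big(\Phi(z)-\Phi(z-\pi\gamma)\big)=2\Phi(\pi\gamma/2)-1.
\]
This is strictly increasing in $\gamma$, and equals $\epsilon$ at
$\gamma=\frac2\pi\Phi^{-1}(\frac{1+\epsilon}2)$. Since $B_m$ is non-decreasing in
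$m$, the corollary follows.
\end{proof}

\chapter{Relative error}

This chapter proves theorem~\ref{thmC}. Throughout, $n\ge2$ and
$L=\log(1/p)\ge\log2$.

\section{Overview}

We describe a quantile $u$ by $x=-\log(1-u)$, so that $x$ is exponential with mean
$1$ when $u$ is uniform. An event can be rare because many coordinates are slightly
large. This accounts for the term $\sqrt{nL}$. It can also be rare because $2^j$
coordinates are of order $L/2^j$. There are up to about $\log n$ such scales, and
each needs its own grid points. This accounts for the term $L\log n$. The density
in section~\ref{suff} has one term for each effect, and section~\ref{nec} builds
one set for each.

\section{A sufficient number of points}\label{suff}

Let $B(V)\ge p$ and put $K=2L\ge1$. Since $e^{-K}<p$, it is enough to consider
admissible $X$ with $a:=P(X\in V)\ge e^{-K}$. Fix $0<\eta\le1/8$, and write
\[
b=1+\frac Kn,\qquad x_*=nb=n+K,\qquad\delta=\frac\eta{\sqrt{nK}},\qquad
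\lambda=\frac K{8\eta}\ge1.
\]
The density of grid points will be the decreasing function
\[
\nu(x)=\frac1\delta\,x^{-2/3}e^{-x/8}+\frac K\eta\,\frac{(n-1)b}{(b+x)(nb+x)},
\qquad x>0.
\]
Its integral satisfies
\begin{equation}\label{length}
\ell:=\int_0^\infty\nu\le\frac{6\sqrt{nK}+K\log n}\eta .
\end{equation}
Looking at the two terms separately gives
\begin{equation}\label{nubounds}
\frac1{\nu(x)}\le\delta x^{2/3}e^{x/8},\qquad
\frac1{\nu(x)}\le\frac{2\eta}K(b+x)\Big(1+\frac x{x_*}\Big),\qquad
\frac{|\nu'(x)|}{\nu(x)}\le2+\frac1x .
\end{equation}

Let $\xi$ be exponential with mean $1$ and let $\theta(x)=\int_0^x\nu$. Let $w$ be
the density of $\theta(\xi)$, so that $w(\theta(x))=e^{-x}/\nu(x)$ and $w=0$
outside $(0,\ell)$. Define
\[
\rho(x)=\frac{\overline w(\theta(x))}{w(\theta(x))},\qquad W=-\log\rho,\qquad
y=\sqrt\rho-1.
\]

\begin{lemma}[$\rho$ properties]\label{rho}
The following hold.
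\begin{enumerate}[label=(\alph*)]
\item $W\le1/(2\nu)$.
\item $\E\,y(\xi)^2\le C\delta^2$ and $-\E\,y(\xi)\le C\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a): Let $t=1/\nu(x)$. Since $\nu$ decreases, $\theta(x+t)\le\theta(x)+1$. So
$\overline w(\theta(x))\ge P(x\le\xi\le x+t)$, and
$\rho(x)\ge(1-e^{-t})/t\ge e^{-t/2}$.

(b): The function $\sqrt w$ is smooth on $(0,\ell)$. By \eqref{nubounds} it tends
to $0$ at both ends, and
\begin{align*}
\int_0^\ell((\sqrt w)')^2
&=\frac14\int_0^\infty\Big(1+\frac{\nu'}\nu\Big)^2\frac{e^{-x}}{\nu^2}\,dx\\
&\le\frac{\delta^2}4\int_0^\infty\Big(3+\frac1x\Big)^2x^{4/3}e^{-3x/4}dx
\le C\delta^2.
\end{align*}
So $\sqrt w$ is absolutely continuous on $\R$, and lemma~\ref{hell} gives
$d_H^2(w,\overline w)\le C\delta^2$. Finally,
$\E y(\xi)^2\le d_H^2(w,\overline w)$ and $-2\E y(\xi)=d_H^2(w,\overline w)$.
\end{proof}

Write $W=W_1+W_2$, where $W_2=W^+\mathbf 1_{(x_*,\infty)}$.

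\begin{lemma}[Exponential moment]\label{mgf}
$n\log\E e^{\lambda W_1(\xi)}\le CK$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{linear}
\lambda W_1(x)\le(b+x)/4,\qquad x>0.
\end{equation}
For $x\le x_*$ this follows from lemma~\ref{rho} (a) and \eqref{nubounds}. For
$x>x_*$ it holds because $W_1\le0$ there.

Case $K\ge n$: By \eqref{linear}, $\E e^{\lambda W_1(\xi)}\le\frac43e^{b/4}$. Since
$nb\le2K$, the lemma follows.

Case $K<n$: Now $b<2$. We claim that for all $x>0$,
\begin{equation}\label{taylor}
e^{\lambda W_1}\le1-2\lambda y+3\lambda^2\big(y^2+e^{x/2}\nu^{-2}\big).
\end{equation}
By Taylor's theorem and $\lambda\ge1$,
\[
e^{\lambda W}=(1+y)^{-2\lambda}\le1-2\lambda y+3\lambda^2y^2\max\{1,e^{2\lambda W}\}.
\]
If $y\ge0$, then $W_1=W\le0$ and \eqref{taylor} follows. If $y<0$ and $x\le x_*$,
then again $W_1=W$. Here $e^{2\lambda W}\le e^{1+x/2}$ by \eqref{linear}, and
$|y|\le W/2\le1/(4\nu)$, so \eqref{taylor} follows. If $y<0$ and $x>x_*$, the left
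side of \eqref{taylor} is $1$ and the right side is larger. This proves the claim.

By \eqref{nubounds},
$\E[e^{\xi/2}\nu(\xi)^{-2}]\le\delta^2\int_0^\infty x^{4/3}e^{-x/4}dx$. Together
with lemma~\ref{rho} (b) and \eqref{taylor}, this gives
$\E e^{\lambda W_1(\xi)}\le1+C\lambda^2\delta^2$. It remains to note that
$n\lambda^2\delta^2=K/64$.
\end{proof}

\begin{proof}[Proof of the upper bound in theorem~\ref{thmC}]
Let $m=\lceil\ell\rceil$ and take $F$ from lemma~\ref{slide}. Let $\E_F$ denote
expectation under the probability measure on $(0,\infty)^n$ whose density with
respect to $n$ independent copies of $\xi$ is
$F(\theta(x_1),\dots,\theta(x_n))/a$. This density is at most $e^K$. The function
$W$ is integrable, because $-\rho\le W\le1/(2\nu)$. By lemma~\ref{slide} and
Jensen's inequality,
\begin{equation}\label{jensen}
B_m(V)\ge a\,\E_F\prod_k\rho(x_k)\ge a\exp\Big(-\E_F\sum_kW(x_k)\Big).
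\end{equation}
By Jensen's inequality again, and lemma~\ref{mgf},
\[
\lambda\,\E_F\sum_kW_1(x_k)\le\log\E_Fe^{\lambda\sum_kW_1(x_k)}
\le K+n\log\E e^{\lambda W_1(\xi)}\le CK.
\]
Hence $\E_F\sum_kW_1(x_k)\le C\eta$.

For $t>0$, lemma~\ref{rho} (a) and \eqref{nubounds} give
$W_2(x_*+t)\le(\eta/K)\,x_*(2+t)^2$. Therefore
\[
\E_F\sum_kW_2(x_k)\le ne^K\,\E W_2(\xi)
\le\eta\,ne^{-n}\,\frac{n+K}K\int_0^\infty(2+t)^2e^{-t}dt\le C\eta.
\]
So \eqref{jensen} yields $B_m(V)\ge e^{-C_0\eta}P(X\in V)$ for an absolute constant
$C_0\ge8$. Take $\eta=\epsilon/C_0$ and the supremum over $X$. Then
$B_m(V)\ge(1-\epsilon)B(V)$, and \eqref{length} bounds $m$ as required.
\end{proof}

\section{A necessary number of points}\label{nec}

In this section the tails are continuous, $\epsilon\le1/50$, $m=M(n,p,\epsilon)$
and $d=n-1$. Suppose $H$ is as in lemma~\ref{transfer} (b) and $\E H(U)\ge p$. That
lemma and the definition of $M$ give
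\begin{equation}\label{test}
\epsilon\ge\inf\frac{\E[H(U)-H(\fl U)]}{\E H(U)},
\end{equation}
where the infimum is over all $m$-roundings. We apply \eqref{test} to two
functions $H$. In both proofs we use $1-e^{-s}\ge s/(1+s)$ for $s\ge0$.

\begin{lemma}[Many slightly large coordinates]\label{low1}
$m+1\ge\sqrt{d\min\{L,d\}}/(80\epsilon)$.
\end{lemma}

\begin{proof}
Define
\[
\beta=\sqrt{\frac{\min\{L,d\}}{24d}},\qquad
h(s)=\frac{\beta e^{\beta s}}{e^\beta-1},\qquad\Pi(u)=\prod_{k\le d}h(u_k),
\]
and let $H=\min\{1,e^{-L/2}\Pi\}$. The function $h$ is a probability density on
$[0,1]$, with $h\ge1/2$ and $h(1)-h(0)=\beta$. Let $\widetilde P$ and
$\widetilde\E$ refer to the law under which $U$ has density $\Pi$. Then
\[
\widetilde\E\log h(U_1)\le\widetilde\E\,h(U_1)-1=\operatorname{Var}h(U_1)
\le\beta^2/4.
\]
Also $\log h$ ranges over an interval of length $\beta$. So under $\widetilde P$
both the mean and the variance of $\log\Pi(U)$ are at most $d\beta^2/4\le L/96$. By
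Chebyshev's inequality, the event $\Omega=\{\Pi(U)\le e^{L/2}\}$ has
$\widetilde P(\Omega^c)\le96/(47^2L)\le1/8$. Since $e^{-L/2}\le2^{-1/2}<7/8$, it
follows that
\[
p\le\tfrac78e^{-L/2}\le\E H(U)\le e^{-L/2}.
\]

Fix an $m$-rounding. Put $\Delta=d/(m+1)$ and
\[
D=\sum_{k\le d}\min\Big\{U_k-\fl{U_k},\frac1{m+1}\Big\}\in[0,\Delta].
\]
We have $P(U_k-\fl{U_k}<t)\le(m+1)t$. So each summand has mean at least
$1/(2(m+1))$ under $P$, and $h\ge1/2$ gives $\widetilde\E D\ge\Delta/4$. Hence
$\widetilde\E[\mathbf 1_\Omega D/\Delta]\ge1/8$. On $\Omega$, using concavity in
the second step,
\[
H(U)-H(\fl U)\ge e^{-L/2}\Pi(U)(1-e^{-\beta D})
\ge e^{-L/2}\Pi(U)\frac D\Delta(1-e^{-\beta\Delta}).
\]
Off $\Omega$ the left side is non-negative. So \eqref{test} gives
$8\epsilon\ge1-e^{-\beta\Delta}\ge\beta\Delta/(1+\beta\Delta)$. As
$8\epsilon\le1/2$, we get $\beta\Delta\le16\epsilon$. The lemma follows from
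$16\sqrt{24}<80$.
\end{proof}

\begin{lemma}[Large coordinates at many scales]\label{low2}
Let $L\ge1$, and let $r$ be the largest integer with $2^{r-1}\le\min\{d,L\}$. Then
$m\ge rL/(32\epsilon)$.
\end{lemma}

\begin{proof}
Write $x(s)=-\log(1-s)\in[0,\infty]$. For $j=0,\dots,r-1$ let
\[
a_j=\frac L{2^j}\ge1,\qquad h_j(s)=\frac{e^{\min\{x(s),a_j\}}}{1+a_j}.
\]
Each $h_j$ is continuous and non-decreasing on $[0,1]$, with $h_j\le e^{a_j}$ and
$\E h_j(U_1)=1$. For each $j$, split $\{1,\dots,2^{r-1}\}$ into blocks of $2^j$
indices. Let $\operatorname{avg}$ denote the average obtained by choosing $j$
uniformly, and then one of its blocks $I$ uniformly. Define
\[
H(u)=e^{-L}\operatorname{avg}\prod_{k\in I}h_j(u_k).
\]
Then $0\le H\le1$ and $\E H(U)=p$.

Fix an $m$-rounding. Let $m_{kj}$ be the number of points of $x(S^k)$ in
$(a_j/2,a_j)$. These intervals are disjoint and do not contain $0$, so
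$\sum_jm_{kj}\le m$. Put
\[
\alpha_{kj}=\E\big[h_j(U_k)-h_j(\fl{U_k})\big].
\]
The $m_{kj}$ points cut $(a_j/2,a_j)$ into $m_{kj}+1$ pieces. A piece of length $t$
contributes to $(1+a_j)\alpha_{kj}$ at least
\[
\int_0^t(1-e^{-s})\,ds=t-1+e^{-t}\ge\frac{t^2}{2+t}.
\]
The last function is convex, and the mean length of the pieces is
$a_j/(2m_{kj}+2)$. Since $1\le a_j\le L$,
\[
\alpha_{kj}\ge\frac{a_j}{2(1+a_j)}\cdot\frac{a_j}{4m_{kj}+4+a_j}
\ge\frac{a_j}{16m_{kj}+20L}.
\]
Let $m_{Ij}$ be the mean of $m_{kj}$ over $k\in I$. By convexity and $|I|a_j=L$, we
have $\sum_{k\in I}\alpha_{kj}\ge L/(16m_{Ij}+20L)$. Therefore
\[
1-\prod_{k\in I}(1-\alpha_{kj})\ge1-e^{-\sum_{k\in I}\alpha_{kj}}
\ge\frac L{16m_{Ij}+21L}.
\]
By independence, the ratio in \eqref{test} is the $\operatorname{avg}$ of the left
side. Also $\operatorname{avg}m_{Ij}\le m/r$. One more use of convexity gives
\[
\epsilon\ge\frac L{16m/r+21L}.
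\]
Since $21\le1/(2\epsilon)$, this implies $16m/r\ge L/(2\epsilon)$.
\end{proof}

\begin{proof}[Proof of the lower bound in theorem~\ref{thmC}]
We have $d\ge n/2$ and $m+1\le2m$. So lemma~\ref{low1} gives
\begin{equation}\label{first}
Cm\epsilon\ge\sqrt{nL}\qquad\text{if }L\le n.
\end{equation}
If $L\ge\sqrt n$, then $\min\{d,L\}\ge\sqrt n/2$, so that
$2r\ge r+1\ge\frac12\log_2n$. So lemma~\ref{low2} gives
\begin{equation}\label{second}
Cm\epsilon\ge L\log n\qquad\text{if }L\ge\sqrt n.
\end{equation}
When $\sqrt n\le L\le n$, add \eqref{first} and \eqref{second}. When $L<\sqrt n$,
we have $L\log n\le\sqrt L\,n^{1/4}\log n\le C\sqrt{nL}$, and \eqref{first}
suffices. When $L>n$, we have $\sqrt{nL}\le L\le CL\log n$, and \eqref{second}
suffices.
\end{proof}

\end{document}
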